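# Norms of polynomials of high degree and transient growth in elliptic random matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real or complex $N\times N$ matrix with the covariance of Girko's elliptic ensemble, fixed correlation $|\tau|<1$, independent pairs of entries, and bounded fifth moments of $\sqrt N X_{ab}$. Let $c$ be the corresponding free elliptic operator. It is shown that $\|f(X)\|/\|f(c)\|\to1$ in probability for every deterministic sequence of polynomials of degree $o(\sqrt{N/\log N})$, with scalar coefficients or matrix coefficients of polynomial size. For complex entries and $\tau=0$, the range of degrees in this statement cannot be enlarged. For Gaussian entries, the upper bound follows from a moment inequality valid at every $N$ and every degree. As an application, the largest transient amplification of energy in $\dot u=(X-1-\tau-\delta)u$ is found to be asymptotic to $(1-\tau)(1-\tau^2)/2\delta$ for $\sqrt{\log N/N}\ll\delta\ll1$.

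## I. Introduction

Linear systems with random non-symmetric couplings serve as models of neural networks, ecosystems and open quantum systems. Their generators are far from normal. A lesson of hydrodynamic stability theory [1] is that the eigenvalues of such a generator say little about intermediate times: a stable system can greatly amplify a well-chosen initial condition before it decays.

Mehlig and Chalker [2] asked how far such effects occur in the ensembles of Ginibre and Girko. They expressed the evolution of a typical initial condition through the overlaps of left and right eigenvectors. For Ginibre's ensemble at marginal stability they found the mean energy $e^{-2t}I_0(2t)$, for $t\ll\sqrt N$. Erdős, Krüger and Renfrew [3] proved this law for general entries up to a small power of $N$, and treated elliptic correlations. Seleznova and Dörnemann [4] studied the energy under Gaussian matrix powers at the scale $\sqrt N$, and Han [5] compared moments of large powers of non-Gaussian and Gaussian matrices. Feng [6] obtained the limiting distribution of the large eigenvalues of the stationary covariance, for damping down to $N^{-1/2+\varepsilon}$.

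Limit laws for traces do not detect a few exceptional directions. Stability theory asks about the worst direction, and hence about the operator norm of a function of the generator. For polynomials of fixed degree, convergence of norms is the theorem of Haagerup and Thorbjørnsen [7], extended to non-Gaussian entries by Anderson [8]. Strong quantitative versions exist [9,10], but their bounds deteriorate with the degree. Evolution over a time $t$ requires degree of order $t$, so the regime of Ref. [2] calls for degrees approaching $\sqrt N$.

In this paper we prove convergence of norms for all polynomials in one elliptic matrix up to degree $o(\sqrt{N/\log N})$, assuming fixed $|\tau|<1$ and five moments. We represent Gaussian matrices by operators on a Fock space, an approach used for matrix concentration in Ref. [11]. As in Ref. [12], the operators act on words multiplied by traces. Three observations give the required dependence on the degree. First, the limiting operator is block triangular in a suitable basis. Second, the part of the non-planar correction that violates this triangular form acts only near the few places where a word alternates between the matrix and its adjoint. Third, the limiting norm can be recovered from a bounded number of moments, whatever the degree.

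Section II defines the ensembles and states the main results. Section III treats the limiting operator, Sec. IV Gaussian matrices, and Sec. V general entries. Section VI discusses the range of degrees. Time evolution is the subject of Sec. VII, and Sec. VIII concludes.

## II. Formulation of the problem

### A. Ensembles

Fix $-1<\tau<1$ and put $\sigma=\sqrt{1-\tau^2}$. Girko's complex ensemble is the centered Gaussian matrix $G$ with
$$\mathbb E\,G_{ab}\overline{G_{uv}}=\delta_{au}\delta_{bv}/N,\qquad \mathbb E\,G_{ab}G_{uv}=\tau\delta_{av}\delta_{bu}/N .$$
In its real version, $\mathbb E\,G_{ab}G_{uv}=(\delta_{au}\delta_{bv}+\tau\delta_{av}\delta_{bu})/N$. For $\tau=0$ these are Ginibre's ensembles.

We call $X$ an *elliptic matrix* if the following hold:

- The pairs $(X_{ab},X_{ba})$, $a\le b$, are independent and centered.
- Their real and imaginary parts have the covariances of one of the two ensembles $G$.
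- $\mathbb E|\sqrt NX_{ab}|^5$ is bounded uniformly in $N,a,b$.

We write tr for the normalized trace and set
$$t_*=\sqrt{N/\log N}.$$
Constants $C$ may depend on $\tau$ and on other parameters declared fixed, but never on $N$ or on a polynomial. "With high probability" means with probability tending to one.

### B. The elliptic operator

Let $e_+,e_-$ be unit vectors in $\mathcal V=\mathbb C^2$ with $\langle e_+,e_-\rangle=\tau$. On $\mathcal F=\mathbb C\Omega\oplus\bigoplus_{n\ge1}\mathcal V^{\otimes n}$ define $\ell_\pm x=e_\pm\otimes x$ and
$$c=\ell_++\ell_-^* .$$

For a polynomial $f(z)=\sum_ja_jz^j$ with $d\times d$ matrix coefficients, put $f(T)=\sum_ja_j\otimes T^j$. Let $\mathcal E$ be the filled ellipse with boundary $z=w+\tau/w$, $|w|=1$, and let $|f|_{\mathcal E}=\max_{\mathcal E}\|f\|$. The maximum principle gives
$$\|f(w+\tau/w)\|\le|w|^{\deg f}|f|_{\mathcal E}\qquad(|w|\ge1).\tag{1}$$
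We use the Chebyshev polynomials $U_j$, for which
$$\sum_{j\ge0}U_j(z)w^j=\frac1{1-zw+\tau w^2},\qquad U_j(w+\tau/w)=\frac{w^j-\tau^{j+1}w^{-j-2}}{1-\tau w^{-2}}.\tag{2}$$

### C. Main results

**Theorem 1.** *Let $X$ be a real or complex elliptic matrix, and fix $\gamma>0$. Let $f_N\neq0$ be deterministic polynomials of degree $o(t_*)$, with coefficients of size $d\le N^\gamma$. Then*
$$\|f_N(X)\|/\|f_N(c)\|\to1\quad\text{in probability.}$$

**Theorem 2.** *Let $G$ be from the real or complex Gaussian ensemble. For all integers $N,k,m,d\ge1$ and every polynomial $f$ of degree at most $k$,*
$$\mathbb E\operatorname{tr}\big(f(G)^*f(G)\big)^m\le\|f(c)\|^{2m}\exp(Ck^2m^2/N),$$
*where $C$ depends only on $\tau$.*

## III. The elliptic operator

### A. Change of basis

For signs $s,s'$ put $v(s,s)=e_s$, and $v(s,s')=(e_s-\tau e_{s'})/\sigma$ if $s\ne s'$. For each $s'$, the vectors $v(\pm,s')$ are orthonormal. A *word* is a nonempty string of signs, and a *run* is a maximal block of equal signs. Set
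$$[s_1\dots s_{n+1}]=v(s_1,s_2)\otimes\dots\otimes v(s_n,s_{n+1}).$$
The words ending in $+$ form an orthonormal basis of $\mathcal F$, with $[+]=\Omega$. So do the words ending in $-$. We use the first basis unless stated otherwise.

Let $P_\pm$ project on words beginning with $\pm$. Let $S_\pm$ prefix the sign $\pm$ to words beginning with $\pm$, and let $W_\pm$ prefix it to words beginning with $\mp$. Both vanish on other words. Put $D_\pm=P_\pm-S_\pm S_\pm^*$ and $D=D_++D_-$, so that $W_\pm=D_\pm W_\pm$. Then $\ell_\pm=S_\pm+\tau S_\mp+\sigma W_\pm$, and
$$c=T_++T_-+\sigma W,\qquad T_+=S_++\tau S_+^*,\quad T_-=S_-^*+\tau S_-,\quad W=W_++W_-^*.\tag{3}$$
Here $T_\pm$ acts within the range of $P_\pm$, and $W=P_+WP_-$. Thus $c$ is block triangular. It also follows that
$$U_j(c)D_+=S_+^jD_+,\qquad\|P_\mp\ell_\pm^r\|\le|\tau|^r,\tag{4}$$
and that $\ell_\pm^r$ adds at most one run to a word.

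### B. Numerical range

We let $c$ act on $\mathcal F\otimes\mathcal H_0$, for any Hilbert space $\mathcal H_0$, and write $\Pi$ for the projection on $\Omega\otimes\mathcal H_0$. Given $k\ge1$ and $0\le\beta\le1$, call an operator $E$ *admissible* if
$$\|E\|\le\beta,\qquad\|P_-EP_+\|\le\beta\sqrt{\beta+1/k}.$$
Write $g_\theta=\sum_{j\le k}e^{ij\theta}U_j$.

**Lemma 1.** *If $E$ is admissible and $\deg f\le k$, then*

(a) $\|f(c+E)\|\le C\sqrt k\,e^{Ck\beta}|f|_{\mathcal E}$;

(b) $\|\sum_{j\le k}U_j(c+E)\Pi x_j\|^2\le Ce^{Ck\beta}\sum_j\|x_j\|^2$ *for all vectors $x_j$*;

(c) $\|\Pi g_\theta(c+E)\Pi\|\le Ce^{Ck\beta}\log2k$.

*Proof.* For $0<y\le2$ put $\Lambda=P_++y^{-1/2}P_-$. Then $\Lambda c\Lambda^{-1}=T_++T_-+\sigma\sqrt y\,W$. The support function of $\mathcal E$ is $h(\theta)=|e^{-i\theta}+\tau e^{i\theta}|\ge1-|\tau|$.

For an isometry $S$ and $|\omega|=1$, expanding $(1-\omega S)(1-\omega S)^*\ge0$ gives $1-\operatorname{Re}\omega S\ge(1-SS^*)/2$. Hence
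$$h(\theta)-\operatorname{Re}e^{-i\theta}(T_++T_-)\ge h(\theta)D/2.$$
Moreover $|\langle x,Wx\rangle|\le2\|Dx\|\|x\|$. Consequently every $T$ with $\|T-\Lambda c\Lambda^{-1}\|\le4y$ satisfies
$$h(\theta)+Cy-\operatorname{Re}e^{-i\theta}T\ge D/C.\tag{5}$$
In particular, the numerical range of $T$ lies within $Cy$ of $\mathcal E$. Crouzeix's theorem [13] bounds $\|f(T)\|$ by 12 times the supremum of $\|f\|$ on the numerical range, also for matrix coefficients. By (1),
$$\|f(T)\|\le Ce^{Cy\deg f}|f|_{\mathcal E}.\tag{6}$$

If $y\ge(\beta+1/k)/2$, then $\|\Lambda E\Lambda^{-1}\|\le4\beta$. Take $y=\beta+1/k$ and $T=\Lambda(c+E)\Lambda^{-1}$. Since $\|\Lambda\|\|\Lambda^{-1}\|\le C\sqrt k$, part (a) follows.

For the other parts we use positivity of the double-layer potential, as in Ref. [14]. Consider the ellipse $z=w+\tau/w$, $|w|=1+C'y$, with $C'$ large. Let $e^{i\theta}$ be its outer normal at $z$, and put $R=(z-T)^{-1}$. By (5), $\operatorname{Re}e^{-i\theta}(z-T)\ge D/C$. Therefore
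$$\|DRD\|\le C,\qquad RDR^*\le C\operatorname{Re}(e^{i\theta}R).$$
As $\oint e^{i\theta}R\,|dz|=2\pi$, we obtain $\oint RDR^*|dz|\le C$.

Now $\Pi\le D$, $\Lambda\Pi=\Pi$ and $\|\Lambda^{-1}\|\le\sqrt2$. Cauchy's formula and the Cauchy–Schwarz inequality bound the left side of (b) by $C\oint\|\sum_jU_j(z)x_j\|^2|dz|$. The left side of (c) is at most $C\oint|g_\theta||dz|$. Equation (2) gives the stated bounds for both integrals. ∎

### C. Stability of the norm

The norm $\|f(c)\|$ may be much smaller than $\sqrt k\,|f|_{\mathcal E}$. To obtain relative estimates we use a dyadic decomposition, in the manner of Peller [15].

**Lemma 2.** *Every polynomial satisfies $|f|_{\mathcal E}\le\|f(c)\|$. If $\deg f\le k$, then $f=\sum_{j\ge0,\,2^j<2k}f^{(j)}$, where*
$$\deg f^{(j)}\le\min(k,2^{j+1}),\qquad|f^{(j)}|_{\mathcal E}\le C2^{-j/2}\|f(c)\|.$$

*Proof.* Let $|w_0|=1$ and $z_0=w_0+\tau/w_0$. Write $(f(z)-f(z_0))/(z-z_0)=\sum_jb_jU_j(z)$. The unit vectors $x_M=M^{-1/2}\sum_{a=1}^Mw_0^a[-^a+]$ satisfy $(c-z_0)x_M=\sigma W_+x_M+o(1)$ as $M\to\infty$. By (4), for a unit vector $v\in\mathbb C^d$,
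$$f(c)(v\otimes x_M)=f(z_0)v\otimes x_M+\sigma\sum_jb_jv\otimes S_+^jW_+x_M+o(1).$$
The displayed terms are orthogonal, so $\|f(z_0)v\|^2+\sigma^2\sum_j\|b_jv\|^2\le\|f(c)\|^2$. This proves the first claim. With $\tilde f(w)=f(w+\tau/w)$, it also gives, by (2),
$$\oint_{|w|=1}\frac{\|(\tilde f(w)-\tilde f(w_0))v\|^2}{|w-w_0|^2}|dw|\le C\|f(c)\|^2.\tag{7}$$

For $j\ge1$ take the even Fourier multiplier which is piecewise linear in $|n|$, equals one at $2^j$, and vanishes outside $(2^{j-1},2^{j+1})$. For $j=0$ take the indicator of $|n|\le1$. These multipliers sum to one. Since $\tilde f$ is a combination of the functions $w^n+\tau^nw^{-n}$, they produce functions $f^{(j)}(w+\tau/w)$ with polynomial $f^{(j)}$.

For $j\ge1$ the convolution kernel $\kappa_j$ has mean zero, and $\|(1-w)\kappa_j\|_{L^2}\le C2^{-j/2}$ by Parseval's identity. The Cauchy–Schwarz inequality and (7) give the claim. The case $j=0$ follows from $|f|_{\mathcal E}\le\|f(c)\|$. ∎

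**Lemma 3.** *If $E$ is admissible and $\deg f\le k$, then $\|f(c+E)\|\le e^{Ck\beta}\|f(c)\|$.*

*Proof.* For the piece $f^{(j)}$ take $y=\beta+2^{-j}$. Estimate (6) applies to $\Lambda(c+\zeta E)\Lambda^{-1}$ for all $|\zeta|\le y/\beta$. Apply the Schwarz lemma in $\zeta$ and undo the conjugation. This gives
$$\|f^{(j)}(c+E)-f^{(j)}(c)\|\le C2^{j/2}\frac\beta y\,e^{Ck\beta}|f^{(j)}|_{\mathcal E}\le C2^j\beta e^{Ck\beta}\|f(c)\|.$$
The sum over $j$ is at most $Ck\beta e^{Ck\beta}\|f(c)\|$. Finally, $1+xe^x\le e^{2x}$ for $x\ge0$. ∎

### D. Recovering the norm from moments

Put $f^\sharp(z)=f(\bar z)^*$. The unitary exchanging $e_+$ and $e_-$ turns $f(c)$ into $f^\sharp(c)^*$.

**Lemma 4.** *For each $0<\varepsilon<1$ there are integers $J$ and $C_\varepsilon$ with the following property. Let $\deg f\le k$. After replacing $f$ by $f^\sharp$ if necessary, there is a unit vector $x=\sum_{j\le C_\varepsilon k}x_j\otimes e_+^{\otimes j}$ such that*
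$$\langle x,A^Jx\rangle\ge\big((1-\varepsilon)\|f(c)\|\big)^{2J}$$
*for $A=f(c)^*f(c)$ or for $A=f(c)f(c)^*$.*

*Proof.* Use both bases of Sec. III A, so that the set of all words is a basis of $\mathcal F\oplus\mathcal F$. Code a word by the sign and length of its first run, followed by the lengths of its other runs. This identifies $\mathcal F\oplus\mathcal F$ with the tensor product of $\ell^2(\{\pm\}\times\mathbb N)$ and a full Fock space with creation operators $l_a$, $a\ge1$.

The operators $S_\pm$ act on the first factor, and $W_\pm=\sum_a|\pm,1\rangle\langle\mp,a|\otimes l_a$. By triangularity, each nonzero term in a power of (3) contains at most one $W$. The Hermitian dilation of $f(c)\oplus f(c)$ therefore has the form
$$H=b\otimes1+B+B^*,\qquad B=\sum_aB_a\otimes l_a.$$
Put $\eta(M)=\sum_aB_a^*MB_a$. For positive invertible $M$, the Cauchy–Schwarz inequality gives the elementary half of Lehner's formula [16]:
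$$H\le(b+\eta(M)+M^{-1})\otimes1.\tag{8}$$

Let $m_j$ be the compression of $H^j$ to words with one run. Decomposing paths at a return to this subspace gives
$$m_0=1,\qquad m_{j+1}=bm_j+\sum_{i<j}\eta(m_i)m_{j-1-i}.$$
Suppose that $\|m_{2J}\|\le1$. Hölder's inequality gives $\|m_j\|\le1$ for $j\le2J$. Hence also $\|b\|\le1$ and $\|\eta\|\le1$.

For $z>1$ set $M=\sum_{j\le2J}m_jz^{-j-1}$. Then $M\ge1/2z$, because $1+u+\dots+u^{2J}\ge1/2$ for real $u$. The recursion gives
$$(z-b-\eta(M))M=1+\Delta,\qquad\|\Delta\|\le\sum_{j>2J}jz^{-j}.$$
By (8), $\|f(c)\|\le z+2z\|\Delta\|$. Choose $z$ near one and then $J$ large. By homogeneity, $\|m_{2J}\|^{1/2J}\ge(1-\varepsilon/2)\|f(c)\|$, with $J$ independent of $f$.

The words with one run are the vectors $e_+^{\otimes j}$ in the first copy of $\mathcal F$ and $e_-^{\otimes j}$ in the second. It only remains to restrict the range of $j$. The $(i,j)$ entry of $m_{2J}$ vanishes for $|i-j|>2Jk$, and depends only on $i-j$ when $i,j\ge2Jk$.

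Cut the half-line into intervals of length $n\gg Jk$. Position the cuts so that a nearly maximizing vector has squared norm $O(Jk/n)$ within $2Jk$ of them. The compression to some interval then has norm at least $(1-O(Jk/n))\|m_{2J}\|$. That interval can be translated into $[0,n+2Jk]$. ∎

## IV. Girko's ensemble

### A. Diagrams

A *shape* consists of $\nu$ numbered letters, each with two ends, two further ends called left and right, and a pairing of all ends into *links*. Following the links from left to right gives the open strand. The remaining letters form loops. A *diagram* is a shape together with a label in $\mathcal V^{\otimes\nu}$.

A letter labelled $e_+$ stands for $G$, a letter labelled $e_-$ for $G^*$, and a link identifies two matrix indices. Thus a diagram represents a product of matrices multiplied by traces, extended linearly in the label. We associate with the diagram the Wick-ordered version of this random matrix.

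In the complex case, all letters on a strand must point the same way, from left to right on the open strand. In the real case they may point either way, and reversing a letter while exchanging $e_+$ and $e_-$ has no effect. Let $\mathfrak G_\nu$ be the group of renumberings, together with these reversals in the real case.

Let $\mathcal H$ be the direct sum over $\nu$ of the $\mathfrak G_\nu$-invariant subspaces of $\ell^2(\text{shapes})\otimes\mathcal V^{\otimes\nu}$. Identify a diagram $\xi$ with $|\mathfrak G_\nu|^{-1/2}\sum_gg\xi$. Symmetries of a shape fix its open strand, so $\mathcal H=\mathcal F\otimes\mathcal H_0$, where $\mathcal H_0$ describes the loops. The functional $\mathbb E\operatorname{tr}$ is the inner product with the empty diagram $\Omega$.

By Wick's rule, left multiplication by $G$ either prefixes a letter $e_+$, or contracts with an *oriented letter* $x$. This means a letter with its own direction in the complex case, and with either direction in the real case. Let $p$ and $p'$ be the ends linked to the entrance and the exit of $x$, and let $h$ be the end linked to left. The contraction is $K_x/N$, where $K_x$ applies $\langle e_-,\cdot\rangle$ to the label of $x$, deletes $x$, and links left to $p'$ and $p$ to $h$.

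There are three degenerate cases, in which $x$ is simply removed:

- If $p$ is left, a free index gives a factor $N$. The term is then $\ell_-^*$.
- If $p'$ is left, there is no extra factor.
- If $x$ forms a loop by itself, there is no extra factor.

Let $\mathsf K$ be the sum of the $K_x$, omitting the first case. Define $\mathsf K'$ likewise, using $\langle e_+,\cdot\rangle$. Let $\mathsf Z$ close a nonempty open strand into a loop. Multiplication by $G$, multiplication by $G^*$, and the map $M\mapsto(\operatorname{tr}M)1$ are then represented by
$$c+\mathsf K/N,\qquad c^*+\mathsf K'/N,\qquad\mathsf T=\Pi+\mathsf Z/N.\tag{9}$$

### B. The non-planar term

For $L,\rho\ge1$ let $Q$ project on the tensor product of two subspaces. The first is spanned by words of length at most $L+1$ with at most $\rho$ runs. The second is spanned by collections of at most $\rho$ loops, labelled by $e_\pm$, with at most $L$ letters and at most $\rho$ changes of label along the loops. Note that $Q$ commutes with $P_\pm$.

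**Lemma 5.** *One has*
$$\|Q\mathsf KQ\|\le CL,\qquad\|P_\mp Q\mathsf KQP_\pm\|\le C\sqrt{L\rho},\qquad\|\mathsf ZQ\|\le C\sqrt L.$$
*The first two bounds also hold for $\mathsf K'$.*

*Proof.* At most $2\nu$ shapes close to a given shape, which proves the bound on $\mathsf Z$.

Let $\xi,\eta$ lie in the range of $Q$ and have $\nu$ and $\nu-1$ letters. Write $\xi_s$ for the component of $\xi$ on the shape $s$. The number of oriented letters is $g=|\mathfrak G_\nu|/|\mathfrak G_{\nu-1}|$. Our normalization gives
$$\langle\eta,\mathsf K\xi\rangle=g^{-1/2}\sum_{s,x}\langle\eta_{s(x)},K_x\xi_s\rangle,$$
where $s(x)$ is the new shape, renumbered in order.

In a nondegenerate term, $s(x)$ has a distinguished oriented link $l$ from $p$ to $h$. The pair $(s(x),l)$ determines $(s,x)$ up to $g$ choices of the number and direction of the deleted letter. Thus, for any projections $\chi_x,\chi_l$ on the labels,
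$$g^{-1/2}\sum_{s,x}\|\chi_l\eta_{s(x)}\|\|\chi_x\xi_s\|\le\Big(\sum_{s',l}\|\chi_l\eta_{s'}\|^2\Big)^{1/2}\Big(\sum_{s,x}\|\chi_x\xi_s\|^2\Big)^{1/2}.\tag{10}$$
With identity projections this gives $CL\|\xi\|\|\eta\|$. For the degenerate terms there is no sum over $l$, so they have norm at most $C\sqrt L$.

Now let $\xi=P_+\xi$ and $\eta=P_-\eta$. For each shape, orient every loop and cut it at an arbitrary link. Use the basis of Sec. III A on every strand. In a basis vector, call a link a *wall* if it is a cut, touches left or right, or joins different signs. Since $\ell_\pm^r$ adds at most one run, the basis vectors occurring in $\xi$ and $\eta$ have at most $C\rho$ walls.

The *depth* of a letter or link is the largest $r\ge1$ such that no wall touches it or any of the $r$ nearest letters on either side. It is zero if there is no such $r$. In each basis vector, at most $C\rho$ oriented letters or links have any given depth. At depth at least $r$, these $2r$ letters all carry $e_+$ or all carry $e_-$.

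Let $\xi'$ and $\eta'$ be parts of $\xi_s$ and $\eta_{s(x)}$, selected by depth, in which $x$ and $l$ have depth at least $r\ge1$. Split them orthogonally as $\xi^++\xi^-$ and $\eta^++\eta^-$ according to the common label, read in the given orientation. There are three contributions.

- The open strand of $K_x\xi^+$ begins with $e_+^{\otimes r}$, whereas $\eta'=P_-\eta'$.
- The open strand of $K_x^*\eta^-$ begins with $e_-^{\otimes r}$, whereas $\xi^-=P_+\xi^-$.
- The $r$ letters on the side of $p$ carry $e_-$ in $K_x\xi^-$ and $e_+$ in $\eta^+$.

By (4) and $\langle e_+,e_-\rangle=\tau$, it follows that
$$|\langle\eta',K_x\xi'\rangle|\le3|\tau|^r\|\eta'\|\|\xi'\|.$$
With $|\tau|^0=1$, this also holds for $r=0$.

Group the terms by the smaller of the two depths, $r$. In (10), one projection then fixes a depth and contributes $C\sqrt\rho$. The other contributes $C\sqrt L$. Summing $|\tau|^r$ proves the bound for $P_-Q\mathsf KQP_+$. The other cases are identical. ∎

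### C. Expansion in $N^{-1}$

Consider $\langle\Omega,\Xi_1\cdots\Xi_q\Omega\rangle$, where each $\Xi_i$ is a polynomial of degree at most $k$ in one of the first two operators in (9). Rectangular matrix coefficients are allowed, as are a factor $\mathsf T$ on the left and a factor $\Pi$ on the right. The *planar value* is obtained by setting $1/N=0$.

Suppose that $\|\Xi_i\|\le b_ie^{Ck\beta}$ whenever the three operators in (9) are replaced by $c+E$, $(c+E')^*$ and $\Pi+Z$, with $E,E'$ admissible and $\|Z\|\le\beta/\sqrt k$.

**Lemma 6.** *The expression differs from its planar value, in norm, by at most*
$$b_1\cdots b_q\,(e^{Cq^2k^2/N}-1).$$

*Proof.* Put $L=qk$. The expression equals $\sum_{n\le2L}a_nN^{-n}$, where $a_n$ contains $n$ occurrences of $\mathsf K,\mathsf K',\mathsf Z$.

Each occurrence adds at most one loop and two changes of label. Between occurrences, a factor acts by combinations of $\ell_+^i\ell_-^{*j}$ or of $\ell_-^i\ell_+^{*j}$. These add at most one change. Hence $a_n$ is unaffected if we compress $\mathsf K,\mathsf K',\mathsf Z$ by $Q$, with $\rho=C(q+n)$.

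After this compression, replace $1/N$ by a complex variable $\zeta$. Put $\beta=n/2L$, so that $\rho/L\le C(\beta+1/k)$. On the circle $|\zeta|=\beta/(C'L)$, with $C'$ large, Lemma 5 shows that the hypotheses on $E,E',Z$ hold. Cauchy's estimate gives, for $n\ge1$,
$$\|a_n\|\le b_1\cdots b_q\,e^{CL\beta}(2C'L^2/n)^n\le b_1\cdots b_q\,(CL^2)^n/n!.$$
Summing over $n$ completes the proof. ∎

Let $\mathbf U$ be the row $(U_0(G),\dots,U_k(G))$. We can use the following constants.

| Factor | $b_i$ | Source |
|---|---|---|
| $f(G)$, $f(G)^*$ | $\Vert f(c)\Vert$ | Lemma 3 |
| $\mathbf U\Pi$, $\mathsf T\mathbf U^*$ | $C$ | Lemma 1(b) |
| $\mathsf Tg_\theta(G)\Pi$, $\mathsf Tg_\theta(G)^*\Pi$ | $C\log2k$ | Lemma 1(c) |

In the last two lines, Lemma 1(a) bounds the term containing $Z$ by $Ck\beta e^{Ck\beta}$, which is absorbed in the exponential.

### D. The norm of $f(G)$

Lemma 6 with $q=2m$ proves Theorem 2.

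Let $k\le\sqrt{N\log N}$ and $d\le N^\gamma$. Markov's inequality with $m=\lceil\sqrt{N\log N}/k\rceil$ gives
$$\mathbb P\big(\|f(G)\|>e^{Ck/t_*}\|f(c)\|\big)\le N^{-10}.\tag{11}$$
This is the upper bound in Theorem 1 for $G$.

For the lower bound, normalize $\|f(c)\|=1$ and take $J,x,A$ from Lemma 4. Replacing $f$ by $f^\sharp$ is harmless, since $G^*$ has the law of $G$. Let $A_N$ be $A$ with $G$ in place of $c$, and set
$$Y=\sum_jx_j\otimes U_j(G),\qquad Z_i=\operatorname{tr}Y^*A_N^iY\quad(i=0,J).$$
By (4), $U_j(c)\Omega=e_+^{\otimes j}$. The planar values of $\mathbb EZ_i$ and $\mathbb EZ_i^2$ are therefore $\langle x,A^ix\rangle$ and its square.

Apply Lemma 6, with degree $C_\varepsilon k$, to one and to two copies of $(\mathsf TY^*)A_N^i(Y\Pi)$. Both errors are $O_\varepsilon(k^2/N)$. Hence $Z_i-\langle x,A^ix\rangle\to0$ in probability. Since $Z_J\le\|f(G)\|^{2J}Z_0$, we have $\|f(G)\|\ge1-2\varepsilon$ with high probability. This proves Theorem 1 for Gaussian entries.

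### E. Matrix elements

The comparison with other ensembles needs some auxiliary bounds. For a matrix $X$, let $V_u$ have columns $U_j(X)\mathbf e_u$, and let $V'_u$ have rows $\mathbf e_u^TU_j(X)$, for $0\le j\le k$. Here $\mathbf e_u$ is a coordinate vector. Let $R_{uv}$ be the lower triangular Toeplitz matrix with first column $(U_j(X)_{uv})_{j\le k}$.

**Lemma 7.** *Let $k=o(\sqrt{N\log N})$ and $\varepsilon>0$. For $X=G$, with high probability, for all $j\le k$ and $u\neq v$,*
$$\|U_j(G)\|\le N^\varepsilon\sqrt{j+1},\qquad\|V_u\|,\|V'_u\|,\|R_{uu}\|\le N^\varepsilon,\qquad\|R_{uv}\|\le N^{-1/5}.$$

*Proof.* The first bound follows from (11) and Lemma 1(a). Put $\Gamma_{ij}=\operatorname{tr}U_i(G)^*U_j(G)$. For each fixed $p$, Lemma 6 and the table give
$$\mathbb E\operatorname{Tr}\Gamma^p\le(k+1)N^{o(1)},\qquad\mathbb E|\operatorname{tr}g_\theta(G)|^{2p}\le N^{o(1)}.$$
Thus, for any $\varepsilon'>0$, both $\|\Gamma\|$ and $\sup_\theta|\operatorname{tr}g_\theta(G)|$ are at most $N^{\varepsilon'}$ with high probability. Here and below, Bernstein's inequality reduces a supremum over $\theta$ to $O(k)$ points.

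The law of $G$ is invariant under unitary or orthogonal conjugation. Up to a normalization close to one, we may therefore replace $\mathbf e_u$ in $V_u$ by an independent Gaussian vector of covariance $1/N$. Given $G$, the resulting Gaussian matrix $V$ has
$$\mathbb EV^*V=\Gamma,\qquad\mathbb EVV^*=N^{-1}\sum_jU_j(G)U_j(G)^*.$$
Let $v^2$ be the larger of these two norms, so that $v^2\le N^{\varepsilon'}$ with high probability. The Gaussian series bound [17], $\mathbb P(\|V\|>s)\le(N+k+1)e^{-s^2/2v^2}$, controls all the $V_u$. Transposition gives the bound on $V'_u$.

Finally, $\|R_{uv}\|\le\sup_\theta|g_\theta(G)_{uv}|$ and $\operatorname{tr}|g_\theta(G)|^2\le(k+1)\|\Gamma\|$. For a fixed matrix $M$ conjugated by a Haar matrix, concentration of quadratic forms on the sphere gives
$$|M_{uv}-\delta_{uv}\operatorname{tr}M|\le N^{\varepsilon'}(\operatorname{tr}|M|^2/N)^{1/2},$$
except with probability smaller than any power of $N$. The remaining bounds follow. ∎

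## V. Non-Gaussian ensembles

**Proposition 8.** *Let $X$ be an elliptic matrix and $G$ the matching Gaussian matrix. Suppose that $\deg f\le k=o(\sqrt{N\log N})$, $d\le N^\gamma$ and $\|f(c)\|=O(1)$. For each fixed $0<\eta<1$,*
$$\mathbb P(\|f(X)\|\le1)\le\mathbb P(\|f(G)\|\le1+\eta)+o(1).$$
*The same holds with $X$ and $G$ exchanged.*

Applied to multiples of $f/\|f(c)\|$, this proposition and Sec. IV D prove Theorem 1. The rest of this section proves the proposition.

### A. A smooth test function

Put $\psi=N^{-1/100}$ and take $\varepsilon>0$ sufficiently small. In this section $\lesssim$ allows a factor $N^{C\varepsilon}$, with $C$ independent of $\varepsilon$. Consider two families of matrices $Y$:

1. $N^{-\varepsilon}V_u$, $N^{-\varepsilon}V'_u$, $N^{-\varepsilon}R_{uu}$, and $R_{uv}/\psi$ for $u\ne v$.
2. $f(X)$, and $N^{-\varepsilon}U_j(X)/\sqrt{j+1}$ for $j\le k$.

Let $\hat Y$ be the Hermitian dilation of $Y$, let $p=\lceil\log^2N\rceil$, and put
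$$\Phi=\sum_Y\operatorname{Tr}\hat Y^{2p},\qquad\Theta=\chi(\Phi^{1/2p}).$$
Here $\chi$ is smooth and decreasing, equals one below $1+\eta/2$, and vanishes above $1+\eta$. The total dimension of the matrices is polynomial in $N$, so $\Phi^{1/2p}=(1+o(1))\max_Y\|Y\|$.

It suffices to prove
$$\mathbb E\Theta(X)-\mathbb E\Theta(G)\to0.\tag{12}$$
Indeed, first use (12) with $f=0$ and all $Y$ doubled. By Lemma 7, the auxiliary matrices then have norm at most one with high probability, for $X$ as well as for $G$. A second use of (12) gives the proposition.

Derivatives of $\Theta$ vanish unless $\Phi\ge1$ and every $\|Y\|\le2$. We work on this set. With $T_Y=\sum_{r=1}^9\operatorname{Tr}|\hat Y|^{2p-r}$, Hölder's inequality gives $\sum_YT_Y\lesssim\Phi$.

The series $R=(1-wX+\tau w^2)^{-1}=\sum_jU_j(X)w^j$ satisfies $\partial R/\partial X_{ab}=wR\mathbf e_a\mathbf e_b^TR$. A derivative of order $1\le n\le9$ of $R_{uv}$, $V_u$, $V'_u$ or $g(X)$ is therefore a bounded combination of terms of the respective forms
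$$R_{ua}MR_{bv},\qquad V_a(MR_{bu})^T,\qquad R_{ua}MV'_b,\qquad V_aH_gMV'_b.\tag{13}$$
The indices $a,b$ are among those differentiated. The matrix $M$ is a product of shifts and $n-1$ of the Toeplitz matrices, so $\|M\|\lesssim1$. For $g=\sum_jg_jU_j$, the matrix $H_g=(g_{i+j})$ is a block Hankel matrix. By (2), the $g_j$ are Fourier coefficients of $(1-\tau w^{-2})g(w+\tau/w)$. Hence $\|H_g\|\le2|g|_{\mathcal E}$.

All these derivatives of the $Y$ are thus $\lesssim\psi^{-1}$. A derivative of $\Theta$ is a bounded combination of products of ratios $\partial^\alpha\Phi/\Phi$. Consequently, for every matrix $X$,
$$|\partial^\alpha\Theta|\lesssim\psi^{-9}\qquad(|\alpha|\le9).\tag{14}$$

### B. Fourth derivatives

Let $\partial^\alpha_{ab}$ be a derivative in the real and imaginary parts of the pair $(X_{ab},X_{ba})$. We claim that, for $1\le|\alpha|\le4$,
$$\Big(N^{-2}\sum_{a\le b}|\partial^\alpha_{ab}\operatorname{Tr}\hat Y^{2p}|^4\Big)^{1/4}\lesssim\psi T_Y.\tag{15}$$

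For the first family, (13) bounds the derivatives of $Y$ by $\lesssim\psi$, unless $a$ or $b$ is one of the indices of $Y$. The exceptional pairs have proportion $O(1/N)$. They contribute $\lesssim N^{-1/4}\psi^{-4}T_Y$, which is sufficient.

For $Y=g(X)$ in the second family, Lemma 2 gives $g=g_1+g_2$, with
$$\deg g_1\le2N^{1/4},\qquad|g_1|_{\mathcal E}\lesssim1,\qquad|g_2|_{\mathcal E}\lesssim N^{-1/8}.$$
Terms containing a derivative of $g_2(X)$ are $\lesssim N^{-1/8}T_Y$.

By (13), the dilation of a derivative of $g_1(X)$ has the form $VMV^*$, with $\|V\|,\|M\|\lesssim1$. Here $V$ is built from the first $\deg g_1+1$ columns of $V_a,V_b,V_a'^*,V_b'^*$, tensored with the identity on the coefficients. The remaining terms therefore have the form
$$\operatorname{Tr}\prod_{i=1}^r(V^*\hat Y^{q_i}V)M_i,\qquad\sum_iq_i=q=2p-r.$$
Apply Hölder's inequality with exponents $q/q_i$. Then apply Jensen's trace inequality $\operatorname{Tr}|V^*AV|^s\le\operatorname{Tr}V^*|A|^sV$, valid for Hermitian $A$, contractions $V$ and $s\ge1$. This step adapts a trace estimate from Ref. [10]. It bounds the term by $\lesssim\operatorname{Tr}V^*|\hat Y|^qV\lesssim T_Y$.

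The average of $VV^*$ over $a,b$ has norm at most
$$CN^{-1}\sum_{j\le\deg g_1}\|U_j(X)\|^2\lesssim N^{-1/2}.$$
These terms thus have average $\lesssim N^{-1/2}T_Y$ and supremum $\lesssim T_Y$. They contribute $\lesssim N^{-1/8}T_Y$ to (15), which proves the claim.

Summing over $Y$ and using Hölder's inequality, we obtain, for every $X$,
$$N^{-2}\sum_{a\le b}|\partial^\alpha_{ab}\Theta|\lesssim\psi\qquad(|\alpha|=4).\tag{16}$$

### C. Third derivatives and comparison

Let $X^{\mathcal P}$ be obtained from $X$ by making the pairs in a set $\mathcal P$ Gaussian. On these pairs, interpolate by $X_s=\sqrt s\,X+\sqrt{1-s}\,G$. For $3\le q\le5$ and a function $\Xi$ with bounded derivatives, the cumulant expansion [18] gives
$$\begin{aligned}\mathbb E\Xi(X)-\mathbb E\Xi(X^{\mathcal P})={}&\sum_{(a,b)\in\mathcal P}\ \sum_{3\le|\alpha|<q}N^{-|\alpha|/2}\int_0^1\kappa_{ab}^\alpha(s)\,\mathbb E\partial_{ab}^\alpha\Xi(X_s)\,ds\\&+O\big(|\mathcal P|N^{-q/2}\sup_{|\alpha|=q}\|\partial^\alpha\Xi\|_\infty\big),\end{aligned}\tag{17}$$
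with bounded deterministic coefficients $\kappa_{ab}^\alpha$.

We treat third derivatives by a version of the unmatched-index argument; compare Ref. [19]. Call $\Xi$ *odd at $b$* if it changes sign under conjugation by the reflection $\mathbf e_b\mapsto-\mathbf e_b$. Its mean then vanishes if all pairs containing $b$ are Gaussian. Taking these pairs for $\mathcal P$, and $q=3$, gives
$$|\mathbb E\Xi(X)|\le CN^{-1/2}\sup_{|\alpha|=3}\|\partial^\alpha\Xi\|_\infty\tag{18}$$
for every elliptic matrix $X$.

The function $\Theta$ is invariant under all these reflections. For $a\ne b$ and $|\alpha|=3$, the function $\Xi=\partial_{ab}^\alpha\Theta$ is therefore odd at both $a$ and $b$.

Apply (17) to this $\Xi$, with $q=4$ and the pairs containing $a$. Then $\mathbb E\Xi(X^{\mathcal P})=0$. Except for the pair $(a,b)$ itself, the third derivatives of $\Xi$ that appear are still odd at $b$, so (18) applies to them. Using (14), we find
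$$|\mathbb E\partial_{ab}^\alpha\Theta(X)|\lesssim\psi^{-9}\big(N\cdot N^{-3/2}\cdot N^{-1/2}+N^{-3/2}+N\cdot N^{-2}\big)\lesssim\psi^{-9}/N.$$
This holds for the interpolating matrices as well.

Finally apply (17) to $\Theta$, with all pairs and $q=5$. The third-order terms, including the diagonal ones, and the remainder are $\lesssim\psi^{-9}N^{-1/2}$. The fourth-order terms are $\lesssim\psi$ by (16). For small $\varepsilon$ this proves (12), and hence Proposition 8 and Theorem 1. ∎

## VI. Discussion of the range of degrees

The logarithm in $t_*$ reflects the distance of the outermost eigenvalues from the limiting spectrum. We show this for complex entries and $\tau=0$, using the eigenvector recursion of Mehlig and Chalker.

**Theorem 3.** *Let $X$ be a complex elliptic matrix with $\tau=0$, and let $k/t_*\to\infty$. There are deterministic polynomials $f_N$ of degree at most $k$, with diagonal coefficients of size at most $\sqrt N$, such that $\|f_N(X)\|/\|f_N(c)\|\to\infty$ in probability.*

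*Proof.* We may assume that $k=2n\le\sqrt N$. Take $f_N=\operatorname{diag}(z^j/\sqrt j)_{1\le j\le k}$. Lemma 1(a) gives $\|f_N(c)\|\le C$. By Proposition 8 it suffices to treat $G$.

By Rider's theorem [20], the eigenvalue $\lambda$ of largest modulus satisfies $t_*(|\lambda|-1)\to1/2$ in probability. For $1/4\le t_*(|z|-1)\le1$ put
$$\phi_z(\mu)=\frac{\mathbf 1_{|\mu|\le1}}{N|z-\mu|^2}\le\frac{16}{\log N}.$$
The eigenvalue density is $\varrho(\mu)=(N/\pi)\mathbb P(\mathrm{Poisson}(N|\mu|^2)<N)$. In the unit disc it satisfies $0\le1-\pi\varrho/N\le e^{-N(1-|\mu|)^2}$. Hence
$$\int\phi_z\varrho=\log t_*+O(1),\qquad\int\phi_z^2\varrho=O(1/\log N).$$
The determinantal structure gives $\mathbb Ee^{\sum g(\mu)}\le\exp\int(e^g-1)\varrho$. Use this with $g=\pm(\log N)\phi_z$ on a grid of mesh $N^{-3}$. With high probability, uniformly in $z$,
$$\sum_\mu\phi_z(\mu)=\log t_*+O(1).\tag{19}$$

Choose a Schur form with $\lambda$ first, followed by the eigenvalues $\mu_l$ in the unit disc. Let $T$ be this leading block. Given the eigenvalues, its upper entries are independent complex Gaussians of variance $1/N$.

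The row $b(z)=(z-\lambda)\mathbf e_1^T(z-T)^{-1}$ obeys the recursion of Ref. [2]:
$$b_1=1,\qquad b_l=(z-\mu_l)^{-1}\sum_{i<l}b_iT_{il}.$$
As in Ref. [21], it follows for each $z$ that $\|b(z)\|^2$ has the conditional law of $\prod_l(1+\xi_l\phi_z(\mu_l))$, with independent standard exponential variables $\xi_l$. By (19), its conditional mean is at most $Ct_*$. Since $\sum_l\phi_\lambda(\mu_l)^2=O(1)$, the variable $\log(\|b(\lambda)\|^2/t_*)$ is bounded in probability.

Put $P(z)=n^{-1}\sum_{n<j\le2n}(z/\lambda)^j$. Then
$$\mathbf e_1^TP(T)=b(\lambda)+\frac1{2\pi i}\oint_{|z|=1+1/(4t_*)}\frac{P(z)b(z)}{z-\lambda}\,dz.$$
On this circle $|P(z)|\le C/(n|z-\lambda|)$. The integral therefore has conditional mean norm at most $Ct_*^{3/2}/n=o(\sqrt{t_*})$. Thus, with high probability, some $j\in(n,2n]$ satisfies $\|G^j\|\ge|\lambda|^j\|b(\lambda)\|/2$. Consequently
$$\|f_N(G)\|\ge e^{n/(3t_*)}\|b(\lambda)\|/\sqrt{8n},$$
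which tends to infinity in probability. ∎

## VII. Implications

### A. Time evolution

Put $\kappa=(1-\tau)(1-\tau^2)$ and $f_t(z)=e^{t(z-1-\tau)}$.

**Theorem 4.** *Let $X$ be a real or complex elliptic matrix. The following limits hold in probability.*

(a) *If $t\to\infty$ and $t=o(t_*)$, then $\|e^{t(X-1-\tau)}\|^2/t\to e\kappa$.*

(b) *If $\delta\to0$ and $\delta t_*\to\infty$, then*
$$2\delta\,\sup_{t\ge0}\|e^{t(X-1-\tau-\delta)}\|^2\to\kappa.$$

We first compute the limiting norm.

**Lemma 9.** *As $t\to\infty$, $\|f_t(c)\|^2\sim e\kappa t$.*

*Proof.* Let $c_0=S_++S_-^*+W$. By (3) with $\tau=0$, this is a circular operator. For a Laurent series $g$ put
$$\Delta g=\frac1{2\pi i}\oint_{|w|=1+1/t}g(w)(w-S_+)^{-1}W(w-S_-^*)^{-1}dw.$$
For a polynomial this is the off-diagonal block of $g(c_0)$.

The diagonal blocks of $f_t(c)$ are contractions. Its off-diagonal block is
$$\frac\sigma{2\pi i}\oint f_t(z)(z-T_+)^{-1}W(z-T_-)^{-1}dz.$$
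Substitute $z=w+\tau/w$. For the term $W_+$ we have $(z-T_+)^{-1}W_+=(w-S_+)^{-1}W_+$ and, on the range of $P_-$,
$$(z-T_-)^{-1}\frac{dz}{dw}=(w-S_-^*)^{-1}+\frac\tau{w^2}\Big(1-\frac{\tau S_-}w\Big)^{-1}\big(S_--D_-(w-S_-^*)^{-1}\big).$$
Parseval's identity gives $\oint\|D_\pm(w-S_\pm^*)^{-1}x\|^2|dw|\le C\|x\|^2$. Also $W_+=D_+W_+$, and $f_t$ is bounded on the contour. The second summand therefore contributes $O(1)$. The term $W_-^*$ is symmetric. Hence
$$\|f_t(c)\|=\sigma\|\Delta\tilde f_t\|+O(1),\qquad\tilde f_t(w)=f_t(w+\tau/w).$$

Cauchy's estimate on $|w|=e^{\pm1/\sqrt t}$ bounds the $n$th coefficient of $\tilde f_t$ by $Ce^{-|n-(1-\tau)t|/\sqrt t}$. Up to a negligible error, we may therefore replace $\tilde f_t$ by $w^kq(w)$, where
$$k\sim(1-\tau)t,\qquad\deg q=O(t^{2/3}),\qquad q(1)\to1,\qquad\|q\|_\infty\to1.$$
The supremum is over the unit circle. For polynomials, triangularity and von Neumann's inequality give
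$$\|\Delta(gg')\|\le\|g\|_\infty\|\Delta g'\|+\|\Delta g\|\|g'\|_\infty.$$
Lemma 1(a) gives $\|\Delta g\|\le C\sqrt{\deg g}\,\|g\|_\infty$.

The moments of $|c_0^k|^2$ are the Fuss–Catalan numbers $\frac1{km+1}\binom{(k+1)m}m$, and $\|c_0^k\|^2=(k+1)^{k+1}/k^k\sim ek$; see Ref. [22]. Thus $\|\Delta(w^kq)\|\le(1+o(1))\sqrt{ek}$.

For the lower bound let $r(w)=l^{-1}\sum_{j<l}w^j$, with $l=\lfloor t^{5/6}\rfloor$. Bernstein's inequality gives $\|qr-r\|_\infty\to0$. So $F=c_0^kr(c_0)$ satisfies $\|F\|\le\|\Delta(w^kq)\|+o(\sqrt t)$.

The moment $\langle\Omega,|F|^{2m}\Omega\rangle$ is an average, over $2m$ exponents in $[k,k+l)$, of numbers of non-crossing pairings. The total numbers of $c_0$ and $c_0^*$ agree with probability at least $1/(ml)$. In that case, cancelling cyclically adjacent pairs reduces the word to $(c_0^{*k'}c_0^{k'})^m$, with $k'\ge k-2ml$. Every non-crossing pairing of the reduced word extends to the original word; compare Lemma 2.4 of Ref. [6].

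Since $\langle\Omega,|F|^2\Omega\rangle=1/l$, we get, for fixed $m$,
$$\|F\|^{2m-2}\ge(1-o(1))\,k^{m-1}m^{m-2}/m!.$$
Letting $m\to\infty$ after $t\to\infty$ gives $\|F\|^2\ge(1-o(1))ek$. Finally, $\sigma^2k\sim\kappa t$. ∎

*Proof of Theorem 4.* By Theorem 1, $\|X\|\le3$ with high probability. On operators of norm at most three, $f_t$ agrees to $O(1/N)$ with its Taylor polynomial of degree $\lceil30t+2\log N\rceil$. Theorem 1 and Lemma 9 give (a). Taking $t=1/(2\delta)$ gives the lower bound in (b).

For the upper bound, choose $T=o(\sqrt{N\log N})$ with $\delta T/\log N\to\infty$. Apply (11) to the Taylor polynomials for a grid of times of mesh $1/N$ in $[0,T]$. Transfer the bounds to $X$ by applying Proposition 8 to the direct sum of the polynomials, each divided by its bound. With high probability,
$$\|f_t(X)\|\le(1+o(1))e^{Ct/t_*}\|f_t(c)\|\qquad(0\le t\le T).\tag{20}$$
In particular, $e^{-\delta T}\|f_T(X)\|\le e^{-\delta T/2}$. By the semigroup property, the supremum in (b) may then be restricted to $[0,T]$. Since $1/t_*=o(\delta)$, Lemma 9 and (20) complete the proof. ∎

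For $\tau=0$, the energy of a typical initial condition decays like $t^{-1/2}$ [2,3], while that of the worst one grows like $t$. At fixed small $\delta$, the leading amplification is greatest for $\tau=-1/3$, where $\kappa=32/27$.

### B. Stationary fluctuations

Let $\tau=0$. When the damped system is driven by white noise, its stationary covariance is
$$Q_\delta(X)=\int_0^\infty e^{-2\delta t}f_t(X)f_t(X)^*\,dt.$$
Feng [6, Theorem C.1] proved that $\delta^2\|Q_\delta(c)\|\to1/2$ for the limiting operator. We can now exclude larger outliers for the matrix.

**Corollary 5.** *Let $X$ be a real or complex elliptic matrix with $\tau=0$. If $\delta\to0$ and $\delta t_*\to\infty$, then $\delta^2\|Q_\delta(X)\|\to1/2$ in probability.*

*Proof.* Fix $A\ge1$. By (20) and the semigroup property, times beyond $A/\delta$ contribute $O(Ae^{-A})\delta^{-2}$, both for $X$ and for $c$. After Taylor truncation, the remaining integral is $\sum_{ij}q_{ij}X^iX^{*j}$, with $(q_{ij})$ deterministic and positive semidefinite. It therefore equals $f(X)f(X)^*$ for a polynomial with row-vector coefficients and degree $o(t_*)$. Pad the coefficients with zeros, apply Theorem 1, and let $A\to\infty$. ∎

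## VIII. Conclusions

For fixed $|\tau|<1$ and entries with five moments, the free elliptic operator gives the norm of any deterministic polynomial of an elliptic matrix up to degree $o(\sqrt{N/\log N})$. This determines the largest transient amplification for all damping rates $\sqrt{\log N/N}\ll\delta\ll1$. We have proved that the range of degrees is optimal only for complex entries with $\tau=0$. We have not determined the norm at degrees comparable to $\sqrt{N/\log N}$, and our constants are not uniform as $|\tau|\to1$.
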